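# Tight Oracle Complexity of First-order Methods on Semidefinite Matrix Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the rates of matrix mirror descent can be improved when the oracle is exact. The feasible set is a product of $N$ spectraplexes of order $n$. We consider convex minimization and monotone Cartesian variational inequalities with the weak gap function, where the oracle's answers are bounded in spectral norm. Let $d=Nn^2$ and let $\epsilon\le 1/20$ be the normalized accuracy. For both classes we prove that the best deterministic method needs, up to absolute constants, $\epsilon^{-2}\log\min\{n,1+d\epsilon^2\}$ queries when $d\epsilon^2\ge1$, and $d\log(1+1/(d\epsilon^2))$ queries otherwise.

In the first part, we prove the lower bound with a nested, noncommutative construction. For minimization with $N=1$, large $n$ and $C\log n/n\le\epsilon\le1/50$, it extends to randomized methods. In the second part, we attain the bound by averaging entropic projections over all starting points. For $N=1$ and $\epsilon=1/n$, this takes $O(n^2)$ queries, whereas mirror descent and the center-of-gravity method both guarantee $O(n^2\log n)$. We count queries only, not arithmetic operations.

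## 1 Introduction

This paper concerns convex problems and monotone variational inequalities (VIs) over
$$\mathcal X=\{\operatorname{diag}(X_1,\dots,X_N): X_i\in\mathbb S_n,\ X_i\succeq0,\ \operatorname{tr}X_i=1\},\qquad N\ge1,\ n\ge2. \tag{1}$$
Majlesinasab, Yousefian and Feizollahi (2019) proposed two entropic methods on such sets. Their bound for finite sums with $N=1$ gives normalized accuracy $\epsilon$ after $O(n\epsilon^{-2}\log n)$ passes. Their bound for stochastic Cartesian VIs gives it after $O(N\epsilon^{-2}\log n)$ iterations. The standard analysis of mirror descent, applied to the full subgradient or mapping, removes the factors $n$ and $N$ (Nemirovski and Yudin 1983, Nemirovski et al. 2009). With an exact oracle, the center-of-gravity method gives the alternative bound $O(d\log(1/\epsilon))$, where $d=Nn^2$.

Lower bounds on matrix spaces usually come from diagonal instances (Guzmán and Nemirovski 2015, Aguirre and Ostrovskii 2026). For $N=1$, this route gives $\Omega(\epsilon^{-2})$ when $\epsilon^{-2}\lesssim n$ (Nemirovski and Yudin 1983, Braun et al. 2017). Klein and Young (2015) obtained the additional factor $\log n$ for Dantzig–Wolfe methods when $\epsilon^{-2}\le n^{1-\theta}$, for fixed $\theta>0$.

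Diagonal instances can be solved with $O(n\log(1/\epsilon))$ queries, so they say little about the range $n\ll\epsilon^{-2}\ll n^2$. There the classical adversary, which fixes a family of linear functions and chooses their signs, still gives $\Omega(\epsilon^{-2})$ when applied to Pauli matrices. It cannot give the logarithm once $\epsilon^{-2}\ge n\log^3n$ (Remark 1).

We close these gaps. Define
$$Q(N,n,\epsilon)=\begin{cases}\epsilon^{-2}\log\min\{n,\,1+d\epsilon^2\},& d\epsilon^2\ge1,\\[2pt] d\log\big(1+1/(d\epsilon^2)\big),& d\epsilon^2<1.\end{cases}\tag{2}$$
In the first part of the paper, we show that every deterministic method needs $\Omega(Q)$ exact queries for $\epsilon\le1/20$. In particular, for $N=1$ and fixed $\theta>0$, the bound $\epsilon^{-2}\log n$ is optimal throughout the range $\epsilon^{-2}\le n^{2-\theta}$. The construction stores about $\log(n\epsilon)$ independent messages in one density matrix. The linear functions that read each message depend on the preceding messages.

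In the second part, we develop a method that needs $O(Q)$ exact queries. Its analysis rests on a version of Grünbaum's (1960) inequality for entropic projections. To our knowledge, both this upper bound and the logarithmic factor in the lower bound for $\epsilon^{-2}\gg n$ are new. Table 1 compares the results.

**Table 1: Query bounds for $N=1$, up to constants**

| Reference | Type | Bound | Restriction |
|---|---|---|---|
| Majlesinasab et al. (2019) | upper | $n\epsilon^{-2}\log n$ | passes, finite sums |
| Mirror descent | upper | $\epsilon^{-2}\log n$ | |
| Center of gravity | upper | $n^2\log(1/\epsilon)$ | exact oracle |
| Braun et al. (2017) | lower | $\epsilon^{-2}$ | $\epsilon^{-2}\lesssim n$ |
| Klein and Young (2015) | lower | $\epsilon^{-2}\log n$ | Dantzig–Wolfe, $\epsilon^{-2}\le n^{1-\theta}$ |
| **Theorems 1 and 3** | both | $Q(1,n,\epsilon)$ | exact oracle, deterministic, $\epsilon\le 1/20$ |
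| **Theorem 2** | lower | $\epsilon^{-2}\log(n\epsilon)$ | randomized, minimization, $C\log n/n\le\epsilon\le1/50$ |

Several ingredients are borrowed. Resisting oracles and the high-accuracy adversary are due to Nemirovski and Yudin (1983). Reading messages in sequence is the idea of Nayak's (1999) serial encodings. We also use the extreme-point count of Pataki (1998) and the freezing idea of Lovett and Meka (2015).

The work closest to our upper bound is Dadush, Jiang and Reis (2022). They bound matrix discrepancy by running mirror descent from every point of a relative entropy net. Our difficulty is to merge such runs into a single query. The volume estimate we use comes from universal portfolios (Cover 1991, Blum and Kalai 1999). Entropic projection onto all past cuts appears in Warmuth et al. (2006), and the final averaging step is an accuracy certificate (Nemirovski et al. 2010).

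Section 2 specifies the problems, and Section 3 collects the tools. Sections 4 and 5 give the lower and upper bounds. Section 6 concludes.

**Notation.** $\mathbb D_r$ is the space of block-diagonal real symmetric matrices with $N$ blocks of order $r$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A contraction is a matrix with $\|B\|\le1$. On $\mathbb D_r$ we set $\tau(B)=\operatorname{tr}(B)/(Nr)$. On $\mathbb D_n$ we set $\langle A,X\rangle=\operatorname{tr}(AX)/N$ and let $|X|$ be the trace norm divided by $N$. The norms $|\cdot|$ and $\|\cdot\|$ are dual for this pairing, and gradients refer to it. Unmarked logarithms are natural.

## 2 Motivation and Source Problems

We consider the two classes of Majlesinasab et al. (2019), with exact information and equal block sizes.

**(a) Cooperative problems.** A convex function $f$ is minimized over $\mathcal X$. A query $X\in\mathcal X$ returns $f(X)$ and a subgradient $F(X)$. The error of an output $\hat X\in\mathcal X$ is $f(\hat X)-\min_{\mathcal X}f$. If $f$ is a sum of local objectives, one pass through the agents answers one query. Our lower bounds concern the single-agent case.

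**(b) Non-cooperative games.** A mapping $F:\mathcal X\to\mathbb D_n$ is monotone, and a query returns $F(X)$. The error is the weak gap
$$G(\hat X)=\sup_{Z\in\mathcal X}\langle F(Z),\hat X-Z\rangle .$$

**Assumption 1.** In both classes, $\|F(X)\|\le1$ for all $X\in\mathcal X$.

If every block of $F$ is bounded by $L$ instead, accuracy $\epsilon$ corresponds to the unnormalized gap $NL\epsilon$. When $F$ is a subgradient mapping of $f$, convexity gives
$$G(\hat X)\le f(\hat X)-\min_{\mathcal X} f. \tag{3}$$
A lower bound on $G$ for gradient mappings therefore covers both classes.

## 3 Preliminaries

For $X,U\in\mathcal X$ with $U\succ0$, the normalized von Neumann divergence is $D(X,U)=\langle X,\log X-\log U\rangle$.

**Lemma 1.**

(a) $D$ is jointly convex.

(b) $D(\cdot,U)$ is strongly convex on $\mathcal X$ with modulus 1 for $|\cdot|$.

(c) If $U\succeq aX$ with $a>0$, then $D(X,U)\le\log(1/a)$.

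Part (a) is classical (see Carlen 2010). Part (b) follows from the single-block statement (Yu 2013) and the Cauchy–Schwarz inequality. Part (c) follows from operator monotonicity of the logarithm. We also use two published results.

**Lemma 2.**

(a) (Prékopa 1973) Integrating a log-concave function over some of its variables gives a log-concave function of the others.

(b) (Kashin's theorem for sign matrices; see Litvak et al. 2005) There is an absolute $c_0>0$ with the following property. For every $N\ge1$ there are an integer $N'\in[c_0N,N]$ and $\Gamma\in\{\pm1\}^{N\times N'}$ such that $\|\Gamma y\|_1\ge c_0N\|y\|_2$ for all $y\in\mathbb R^{N'}$.

The next lemma finds a large contraction in any subspace of small codimension.

**Lemma 3.** Let $P\in\mathbb D_r$ be an orthogonal projection with $\tau(P)\ge3/4$. Any system of $k\le Nr^2/32$ homogeneous linear equations on $\mathbb D_r$ has a solution with $B=PBP$, $\|B\|\le1$ and $\tau(B^2)\ge1/2$.

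*Proof.* Let $B$ be an extreme point of the compact convex set of solutions with $B=PBP$ and $\|B\|\le1$. Let $\Pi\preceq P$ project onto the part of the range of $P$ where the eigenvalues of $B$ lie in $(-1,1)$. Denote its block ranks by $q_1,\dots,q_N$.

If $\sum_i q_i(q_i+1)/2>k$, some nonzero $\Delta=\Pi\Delta\Pi$ solves the equations. Then $B\pm\eta\Delta$ belongs to the set for small $\eta$, a contradiction. Hence $\sum_iq_i^2\le2k$, and
$$\tau(\Pi)\le\frac{\sqrt{2kN}}{Nr}\le\frac14 .$$
Thus $\tau(B^2)\ge\tau(P)-\tau(\Pi)\ge1/2$. ∎

**Definition 1 (Resisting strategy).** A resisting strategy of length $T$ and value $v$ consists of a number $\gamma>0$ and a rule. After seeing $X_1,\dots,X_t\in\mathcal X$, the rule selects a convex function $p_t$ on $\mathbb D_n$ that is 1-Lipschitz for $|\cdot|$. For every sequence $X_1,\dots,X_T$, it must satisfy:

- **(R1)** $p_s(X_t)\le\max_{u\le t}p_u(X_t)$ whenever $s>t$.
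- **(R2)** There are $Z\in\mathcal X$ and $A\in\mathbb D_n$ with $\langle A,X_T-Z\rangle\ge v$ such that, on the ball $|X-Z|\le\gamma$, the function $p_T$ is affine with gradient $A$ and $p_T\ge p_t+\gamma$ for all $t<T$.

In this section and the next, subscripts on $X$ index queries.

**Lemma 4.** Suppose such a strategy exists. For every deterministic method that makes fewer than $T$ queries, there is a convex $f\in C^\infty(\mathbb D_n)$ with $\|\nabla f\|\le1$ such that the output satisfies $G(\hat X)\ge v$ for $F=\nabla f$. This holds even if each query returns all derivatives of $f$.

*Proof.* Add dummy queries so that there are exactly $T-1$, and let $X_T=\hat X$. Put $\delta=\gamma/T$ and $g_t=\max_{u\le t}(p_u-u\delta)$. Let $f_t$ be the convolution of $g_t$ with a smooth probability density supported on $|X|\le\delta/4$. Answer query $t$ using $f_t$, and set $f=f_T$.

By (R1), $p_s(X_t)-s\delta\le g_t(X_t)-\delta$ for $s>t$. Therefore $g_T=g_t$ within distance $\delta/2$ of $X_t$, and $f=f_t$ near $X_t$. All answers are thus consistent with $f$.

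By (R2), $g_T=p_T-T\delta$ within distance $\gamma$ of $Z$. Hence $\nabla f(Z)=A$, and $G(\hat X)\ge\langle A,X_T-Z\rangle\ge v$. ∎

## 4 Cooperative problems: lower bounds

### 4.1 A nested encoding

The following lemma stores $J$ contractions of order $r$ in a density matrix of order $2^Jr$. Each can be read without loss once the preceding ones are known.

**Lemma 5.** Let $2^Jr\le n$. To any contractions $H_1,\dots,H_J\in\mathbb D_r$ one can assign $X^\star\in\mathcal X$ and linear maps $\mathcal A_j:\mathbb D_r\to\mathbb D_n$ such that:

(a) $\mathcal A_j$ depends only on $H_1,\dots,H_{j-1}$;

(b) $\langle\mathcal A_j(B),X^\star\rangle=\tau(BH_j)$ for all $B$ and $j$;

(c) $\|\mathcal A_j(B)\|\le\|B\|$ and $\|\mathcal A_j(B)\|_F\le2^{J/2}\|B\|_F$, and each block of $X^\star$ has Frobenius norm $r^{-1/2}$.

*Proof.* The construction is blockwise, so take $N=1$. With $k=2^{J-j}$, define
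$$V_j=\frac1{\sqrt2}\begin{pmatrix}I_k\otimes(I+H_j)^{1/2}\\ I_k\otimes(I-H_j)^{1/2}\end{pmatrix},\qquad 
\Sigma_j(B)=\begin{pmatrix}I_k\otimes B&0\\0&-I_k\otimes B\end{pmatrix}.$$
The matrix $V_j$ is the usual dilation of the measurement $(I\pm H_j)/2$, and $V_j^TV_j=I$. Let $W_0$ consist of the first $2^Jr$ columns of $I_n$, and put
$$W_j=W_{j-1}V_j,\qquad X^\star=\frac1rW_JW_J^T,\qquad \mathcal A_j(B)=W_{j-1}\Sigma_j(B)W_{j-1}^T .$$
Every $W_j$ has orthonormal columns. This gives $X^\star\in\mathcal X$ and (c), while (a) is immediate.

Let $\rho_j=W_j^TX^\star W_j$. Then $\rho_J=I/r$ and $\rho_{j-1}=V_j\rho_jV_j^T$. We show by downward induction that the diagonal $r\times r$ blocks of $\rho_j$ sum to $I/r$.

Suppose this holds for $\rho_j$. The first $k$ diagonal blocks of $\rho_{j-1}$ then sum to
$$\tfrac12(I+H_j)^{1/2}\,\tfrac Ir\,(I+H_j)^{1/2}=\frac{I+H_j}{2r},$$
and the last $k$ sum to $(I-H_j)/(2r)$. Adding these two sums completes the induction. Subtracting them gives
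$$\operatorname{tr}(\mathcal A_j(B)X^\star)=\operatorname{tr}(\Sigma_j(B)\rho_{j-1})=\operatorname{tr}(BH_j)/r,$$
which is (b). ∎

### 4.2 Deterministic methods

**Proposition 1.** Let $J,M,r$ be positive integers with $2^Jr\le n$ and $64JM\le Nr^2$. There is a resisting strategy of length $JM$ and value $1/(18\sqrt M)$.

*Proof.* Divide the $T=JM$ steps into $J$ phases of $M$ steps. The contraction $H_j$ will be fixed at the end of phase $j$, so $\mathcal A_j$ is available throughout that phase.

Consider step $t$ in phase $j$. Let $S$ be the sum of the matrices $B_s$ already chosen in this phase. We maintain that they are pairwise orthogonal contractions, so $\tau(S^2)\le M$. The spectral projection $P$ of $S$ for the interval $[-2\sqrt M,2\sqrt M]$ therefore has $\tau(P)\ge3/4$.

Lemma 3 gives a contraction $B_t=PB_tP$ with $\tau(B_t^2)\ge1/2$ and
$$\tau(B_tB_s)=0\ \text{ for earlier $s$ in phase $j$},\qquad \langle\mathcal A_j(B_t),X_s\rangle=0\ \text{ for all } s\le t. \tag{4}$$
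Indeed, there are at most $2T\le Nr^2/32$ equations.

The matrix $S+B_t$ commutes with $P$. On the range of $P$ its norm is at most $2\sqrt M+1$, and on the complement it equals $S$. By induction, all partial sums have norm at most $3\sqrt M$. At the end of the phase, let $S_j$ be the full sum and set $H_j=-S_j/(3\sqrt M)$.

Write $A_t=\mathcal A_j(B_t)$. The strategy selects $p_t=\langle A_t,\cdot\rangle$ for $t<T$, and $p_T=\langle A_T,\cdot\rangle/3$. By (4), $p_s(X_t)=0$ whenever $s\ge t$, which implies (R1).

For (R2), take $Z=X^\star$ and $A=A_T/3$. Lemma 5(b) and orthogonality give
$$\langle A_t,Z\rangle=-\frac{\tau(B_t^2)}{3\sqrt M}\in\Big[-\frac1{3\sqrt M},\,-\frac1{6\sqrt M}\Big].$$
Thus $p_T(Z)-p_t(Z)\ge1/(18\sqrt M)$ for $t<T$, so $\gamma=1/(54\sqrt M)$ works. Finally, $\langle A,X_T\rangle=0$, and hence $\langle A,X_T-Z\rangle\ge1/(18\sqrt M)$. ∎

For high accuracy, we embed a cube whose dimension is proportional to $d$. The proof is in the Appendix.

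**Proposition 2.** There is an absolute $c_1>0$ such that, for all $N\ge1$ and $n\ge2$, some integer $M\ge c_1d$ has the following property. For every $J\ge1$ there is a resisting strategy of length $JM$ and value $c_116^{-J}/\sqrt d$.

**Theorem 1 (Lower bound).** There is an absolute $c>0$ with the following property. Let $N\ge1$, $n\ge2$ and $0<\epsilon\le1/20$. For every deterministic method that makes fewer than $c\,Q(N,n,\epsilon)$ queries, there is a convex $C^\infty$ function $f$ such that $F=\nabla f$ satisfies Assumption 1 and
$$f(\hat X)-\min_{\mathcal X}f\ \ge\ G(\hat X)\ >\ \epsilon .$$

*Proof.* Put $h=d\epsilon^2$. We use (3) and Lemma 4 in three cases.

*Case 1: $h\ge16$.* Set
$$M=\lfloor(20\epsilon)^{-2}\rfloor,\qquad J=\big\lfloor\min\{\log_2n,\tfrac14\log_2h\}\big\rfloor,\qquad r=\lfloor n2^{-J}\rfloor .$$
All three are positive. Since $r\ge n2^{-J-1}$ and $h\ge16^J\ge J4^J$,
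$$Nr^2\ge\frac{h}{4^{J+1}\epsilon^2}\ge\frac{J}{4\epsilon^2}\ge64JM .$$
Proposition 1 gives value $1/(18\sqrt M)>\epsilon$ and length $JM=\Omega(Q)$.

*Case 2: $h\le h_0$, where $h_0$ is a sufficiently small absolute constant.* Apply Proposition 2 with $J=\lfloor\log_{16}(c_1/(2\sqrt h))\rfloor$. The value is at least $2\epsilon$, and the length is $\Omega(d\log(1+1/h))$.

*Case 3: $h_0<h<16$.* Here $Q=O(d)$. If $d\ge6400$, Case 1 at the larger accuracy $4/\sqrt d\le1/20$ gives $\Omega(d)$.

If $d<6400$, choose $c$ so small that the method makes no query. Let every block of $A$ be $\operatorname{diag}(1,-1,0,\dots,0)$. One of the two functions $\pm\langle A,\cdot\rangle$ then gives $G(\hat X)\ge1$. ∎

**Remark 1 (A fixed family cannot give the logarithm).** Let $N=1$. Contractions $A_1,\dots,A_M$ are $\epsilon$-shattered if there are thresholds $b_k$ such that every sign vector $\sigma$ admits some $X\in\mathcal X$ with $\sigma_k(\langle A_k,X\rangle-b_k)\ge\epsilon$ for all $k$. Comparing $\sigma$ with $-\sigma$ shows that $\|\sum_k\sigma_kA_k\|\ge M\epsilon$ for every $\sigma$.

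Bansal, Jiang and Meka (2023) proved that $M$ symmetric contractions of rank at most $M/\log^3M$ have a signed sum of norm $O(\sqrt M)$. A shattered family therefore has size $O(\epsilon^{-2}+n\log^3n)$.

For $n\log^3n\le\epsilon^{-2}\le n^{2-\theta}$ with fixed $\theta>0$, the oracle complexity thus exceeds the fat-shattering dimension at any comparable scale by a factor $\Omega(\log n)$. This limits the possible answers to Sridharan's (2012) question of whether that dimension controls oracle complexity. See Bullins et al. (2026) for a partial answer.

### 4.3 Randomized methods

Exact orthogonality in (4) is unavailable against a randomized method. We replace it by Gaussian near-orthogonality, and absorb the error with a Frobenius-norm term that decreases from phase to phase.

**Theorem 2 (Randomized lower bound).** There are absolute $c,C>0$ with the following property. Let $N=1$, $n\ge C$ and $C\log n/n\le\epsilon\le1/50$. For every randomized method that makes at most $c\,\epsilon^{-2}\log(n\epsilon)$ queries, there is an instance of class (a), satisfying Assumption 1, on which its error exceeds $\epsilon$ with probability at least $3/4$.

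The proof is in the Appendix.

## 5 Non-cooperative games: an optimal method

We now present a method for class (b), which also solves class (a). Let $dU$ be the uniform probability measure on $\mathcal X$. Almost every $U$ is positive definite, and we integrate only over such $U$. Fix $\lambda=16/\epsilon^2$.

For a nonempty closed convex set $K\subseteq\mathcal X$, define
$$\Psi_K(U)=\min_{X\in K}D(X,U),\qquad \mathcal Z(K)=\int e^{-\lambda\Psi_K(U)}\,dU .$$
Set $\Psi_\emptyset=+\infty$ and $\mathcal Z(\emptyset)=0$. The minimizer $P_K(U)$ is unique and continuous in $U$. By Lemma 1(b),
$$D(X,U)\ge\Psi_K(U)+\tfrac12|X-P_K(U)|^2\qquad\text{for all }X\in K. \tag{5}$$
Let $\mu_K$ be the probability measure with density $e^{-\lambda\Psi_K}/\mathcal Z(K)$.

**Algorithm 1 (Mixture of entropic projections)**

1. **Initialization:** set $K_0=\mathcal X$.
2. **General step:** for $t=0,1,\dots$, while $K_t\ne\emptyset$, compute
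$$X_t=\int P_{K_t}(U)\,d\mu_{K_t}(U),\qquad K_{t+1}=\{X\in K_t:\langle F(X_t),X_t-X\rangle\ge\epsilon\}.$$
3. **Output:** once $K_T=\emptyset$, find a probability vector $w$ such that
$$\max_{X\in\mathcal X}\sum_{t<T}w_t\langle F(X_t),X_t-X\rangle\le\epsilon, \tag{6}$$
and return $\hat X=\sum_{t<T}w_tX_t$.

The weights exist by the minimax theorem. Indeed, $K_T=\emptyset$ means that $\min_{t<T}\langle F(X_t),X_t-X\rangle<\epsilon$ for every $X\in\mathcal X$.

### 5.1 Convergence and Rate Analysis

The map $P_K$ is nonlinear, so the image of $\mu_K$ need not be log-concave. Its mean nevertheless behaves like a center of gravity at scale $\epsilon$.

**Lemma 6 (Grünbaum-type inequality).** Let $\bar X=\int P_K\,d\mu_K$ and $\|A\|\le1$. Then the set $K'=\{X\in K:\langle A,X-\bar X\rangle\le-\epsilon\}$ satisfies
$$\mathcal Z(K')\le e^{-1/4}\mathcal Z(K).$$

*Proof.* Let $U\sim\mu_K$ and $s(U)=\langle A,P_K(U)-\bar X\rangle$, so that $\mathbb E s=0$. For $y\in\mathbb R$, put
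$$K^y=\{X\in K:\langle A,X-\bar X\rangle\ge y\},\qquad W(y)=\mathcal Z(K^y)/\mathcal Z(K).$$
By Lemma 1(a), the function $(U,y)\mapsto\Psi_{K^y}(U)$ is a partial minimum of a jointly convex function, and so is convex. Lemma 2(a) shows that $W$ is log-concave.

If $s(U)\ge y$, then $\Psi_{K^y}(U)=\Psi_K(U)$. Hence $W(y)\ge\pi(y)$, where $\pi(y)=\mu_K(s\ge y)$. For any real random variable $s$, we have $\Pr(\pi(s)\le u)\le u$ for $u\in[0,1]$. Jensen's inequality now gives
$$\log W(0)\ge\mathbb E\log W(s)\ge\mathbb E\log\pi(s)\ge\int_0^1\log u\,du=-1. \tag{7}$$

Let $q=\mu_K(s\ge-\epsilon/2)$. If $s(U)<-\epsilon/2$, every point of $K^0$ is at distance at least $\epsilon/2$ from $P_K(U)$. By (5),
$$\lambda\Psi_{K^0}(U)\ge\lambda\Psi_K(U)+\lambda\epsilon^2/8=\lambda\Psi_K(U)+2 .$$
Thus $W(0)\le q+(1-q)e^{-2}$, and (7) yields $q(1-e^{-2})\ge e^{-1}-e^{-2}$.

If instead $s(U)\ge-\epsilon/2$, every point of $K'$ is at distance at least $\epsilon/2$ from $P_K(U)$. The same argument gives $\lambda\Psi_{K'}(U)\ge\lambda\Psi_K(U)+2$. Consequently,
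$$\frac{\mathcal Z(K')}{\mathcal Z(K)}\le1-q(1-e^{-2})\le1-e^{-1}+e^{-2}<e^{-1/4}.\qquad∎$$

Next, we show that even a single surviving point keeps $\mathcal Z$ large.

**Lemma 7.** If $K\ne\emptyset$, then $\mathcal Z(K)\ge e^{-R}$, where
$$R=\min\Big\{\lambda\log\Big(1+\frac d\lambda\Big)+d\log\Big(1+\frac\lambda d\Big),\ \ \lambda(1+3\log n)\Big\}.$$

*Proof.* Fix $X\in K$ and $a\in(0,1)$. Since $\dim\mathcal X\le d$, the set $aX+(1-a)\mathcal X$ has measure at least $(1-a)^d$. Its elements satisfy $U\succeq aX$, so $\Psi_K(U)\le\log(1/a)$ there by Lemma 1(c). Hence $\mathcal Z(K)\ge a^\lambda(1-a)^d$. Taking $a=\lambda/(\lambda+d)$ gives the first bound.

For the second, let $\nu_i$ be the smallest eigenvalue of the $i$th block of $U$. Since $\operatorname{tr}(X\log X)\le0$, we have $D(X,U)\le-\frac1N\sum_i\log\nu_i$. Under $dU$, the same homothety argument gives
$$\Pr(n\nu_i\ge a)=(1-a)^k,\qquad k=n(n+1)/2-1 .$$
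Therefore $\mathbb E[-\log(n\nu_i)]=\sum_{j\le k}1/j\le1+2\log n$. It follows that $\int\Psi_K\,dU\le1+3\log n$, and Jensen's inequality finishes the proof. ∎

**Theorem 3 (Upper bound).** Let Assumption 1 hold and let $0<\epsilon\le1$. Algorithm 1 stops after at most $4R+1=O(Q(N,n,\epsilon))$ queries. Its output has error at most $\epsilon$, both in class (a) and in class (b).

*Proof.* We have $\mathcal Z(K_0)=1$. If $K_t\ne\emptyset$, Lemmas 6 and 7 give $e^{-R}\le\mathcal Z(K_t)\le e^{-t/4}$. Hence $t\le4R$, which bounds the number of queries.

Let $h=d\epsilon^2$. For $h\ge1$,
$$R\le\lambda\min\{1+\log(1+h/16),\ 1+3\log n\}.$$
For $h<1$, we have $R\le d\,(1+\log(1+16/h))$. In both cases $R=O(Q)$.

In class (b), monotonicity gives
$$\langle F(Z),\hat X-Z\rangle\le\sum_tw_t\langle F(X_t),X_t-Z\rangle\qquad\text{for all }Z\in\mathcal X.$$
In class (a), convexity bounds $f(\hat X)-f(Z)$ by the same sum. By (6), this sum is at most $\epsilon$. ∎

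**Corollary 1.** For all $N\ge1$, $n\ge2$ and $0<\epsilon\le1/20$, the deterministic oracle complexity of each of the classes (a) and (b) under Assumption 1 is $\Theta(Q(N,n,\epsilon))$, with absolute constants. For class (a) in the range of Theorem 2, the randomized complexity has the same order.

## 6 Concluding Remarks

We determined the order of the deterministic oracle complexity for both problem classes, for all $N$ and $n$ and all $\epsilon\le1/20$. For a single spectraplex and a budget of $T$ queries, the factor $\log n$ of mirror descent is necessary up to $T=n^{2-\theta}$, far beyond the reach of diagonal instances. It then shrinks like $\log(n^2/T)$ and disappears when $T$ reaches order $n^2$.

Three limitations remain. We do not bound the arithmetic cost of Algorithm 1, which integrates entropic projections against a log-concave measure. Its guarantee requires an exact oracle, although the lower bounds also apply to stochastic models that include the noiseless case. Finally, we have not determined the randomized complexity outside the setting of Theorem 2.

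## References

- Aguirre, J. M., D. M. Ostrovskii. 2026. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476.
- Bansal, N., H. Jiang, R. Meka. 2023. Resolving matrix Spencer conjecture up to poly-logarithmic rank. *STOC*.
- Blum, A., A. Kalai. 1999. Universal portfolios with and without transaction costs. *Machine Learning* 35.
- Braun, G., C. Guzmán, S. Pokutta. 2017. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Trans. Inform. Theory* 63.
- Bullins, B., C. Guzmán, D. Martínez-Rubio, M. Molina. 2026. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687.
- Carlen, E. 2010. Trace inequalities and quantum entropy: an introductory course. *Contemp. Math.* 529.
- Cover, T. M. 1991. Universal portfolios. *Math. Finance* 1.
- Dadush, D., H. Jiang, V. Reis. 2022. A new framework for matrix discrepancy: partial coloring bounds via mirror descent. *STOC*.
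- Davidson, K. R., S. J. Szarek. 2001. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1.
- Grünbaum, B. 1960. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* 10.
- Guzmán, C., A. Nemirovski. 2015. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* 31.
- Klein, P., N. E. Young. 2015. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM J. Comput.* 44.
- Litvak, A. E., A. Pajor, M. Rudelson, N. Tomczak-Jaegermann, R. Vershynin. 2005. Euclidean embeddings in spaces of finite volume ratio via random matrices. *J. Reine Angew. Math.* 589.
- Lovett, S., R. Meka. 2015. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.* 44.
- Majlesinasab, N., F. Yousefian, M. J. Feizollahi. 2019. First-order methods with convergence rates for multi-agent systems on semidefinite matrix spaces. arXiv:1902.05900.
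- Nayak, A. 1999. Optimal lower bounds for quantum automata and random access codes. *FOCS*.
- Nemirovski, A., A. Juditsky, G. Lan, A. Shapiro. 2009. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.* 19.
- Nemirovski, A., S. Onn, U. G. Rothblum. 2010. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.* 35.
- Nemirovski, A., D. Yudin. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Pataki, G. 1998. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.* 23.
- Prékopa, A. 1973. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.
- Sridharan, K. 2012. *Learning from an Optimization Viewpoint*. PhD thesis, TTIC.
- Warmuth, M. K., J. Liao, G. Rätsch. 2006. Totally corrective boosting algorithms that maximize the margin. *ICML*.
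- Yu, Y.-L. 2013. The strong convexity of von Neumann's entropy. Manuscript.

## 7 Appendix

### Proof of Proposition 2

*Step 1: a cube in the image of $\mathcal X$.* Let $r$ be the largest power of two with $2r\le n$, so that $r>n/4$. Take all $(\log_2 r)$-fold tensor products of
$$\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
These are orthogonal matrices $E_1,\dots,E_{r^2}$, and they are pairwise orthogonal in the trace inner product.

With $\Gamma$ from Lemma 2(b), let $A_{uv}\in\mathbb D_n$ have $i$th block
$$\Gamma_{iu}\begin{pmatrix}0&E_v\\E_v^T&0\end{pmatrix},$$
padded with zeros. There are $M=N'r^2$ such contractions, and $c_0d/16\le M\le d$. For $y\in\mathbb R^{N'\times r^2}$,
$$\max_{X\in\mathcal X}\Big\langle\sum_{u,v}y_{uv}A_{uv},X\Big\rangle=\frac1N\sum_i\Big\|\sum_v(\Gamma y)_{iv}E_v\Big\|\ge\frac1{Nr}\sum_{i,v}|(\Gamma y)_{iv}|\ge\frac{c_0}{\sqrt M}\sum_{u,v}|y_{uv}|.$$
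The first inequality uses $\|\sum_vx_vE_v\|\ge\|x\|_2\ge\|x\|_1/r$. The second applies Lemma 2(b) to each column of $y$.

Relabel the matrices as $A_1,\dots,A_M$, and put $z_k(X)=\langle A_k,X\rangle$. Comparing support functions shows that the compact convex set $z(\mathcal X)$ contains $[-a,a]^M$, where $a=c_0/\sqrt d$.

*Step 2: the strategy.* Put
$$\theta_\ell=2^{-\ell},\qquad\rho_\ell=a8^{-\ell},\qquad b_1=0,\qquad b_{\ell+1}=b_\ell+\theta_\ell\rho_\ell/3 .$$
There are $J$ stages of $M$ steps. They construct centers $x^1,\dots,x^J\in\mathbb R^M$, starting from $x^0=0$.

At step $t$ in stage $\ell$, write $z=z(X_t)$. Among the coordinates not yet used in this stage, choose $k$ to maximize $|z_k-x^{\ell-1}_k|$. Set $x^\ell_k=x^{\ell-1}_k\pm\rho_\ell$, with the sign that makes $|z_k-x^\ell_k|=|z_k-x^{\ell-1}_k|+\rho_\ell$. Select
$$p_t(X)=\theta_\ell|z_k(X)-x_k^\ell|+b_\ell .$$
The maximum of all pieces of stage $\ell$ is $\phi_\ell(z)=\theta_\ell\|z-x^\ell\|_\infty+b_\ell$.

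*Step 3: verification of (R1).* By the choice of $k$, later pieces of the same stage are at most $p_t(X_t)$ at $X_t$. Therefore
$$\phi_\ell(z)\le\max_{u\le t}p_u(X_t),\qquad\|z-x^\ell\|_\infty\ge\rho_\ell .$$
Whenever $\zeta=\|z-x^\ell\|_\infty\ge\rho_\ell$, we have $\|z-x^{\ell+1}\|_\infty\ge\rho_{\ell+1}$ and
$$\phi_{\ell+1}(z)\le\theta_\ell\Big(\frac\zeta2+\frac{\rho_\ell}{16}+\frac{\rho_\ell}3\Big)+b_\ell\le\phi_\ell(z).$$
Induction over the later stages proves (R1).

*Step 4: verification of (R2).* Let $k$ be the coordinate chosen at the last step $T=JM$, and let $\sigma$ be the sign of $z_k(X_T)-x_k^J$. By Step 1, some $Z\in\mathcal X$ has $z(Z)=x^J+\sigma\rho_Je_k/2$. Then $p_T(Z)=b_J+\theta_J\rho_J/2$, and the other pieces of stage $J$ equal $b_J$ at $Z$.

For $\ell<J$,
$$\|z(Z)-x^\ell\|_\infty\le\rho_\ell\big(\tfrac17+\tfrac1{16}\big)<\rho_\ell/3,$$
so $\phi_\ell(z(Z))\le b_{\ell+1}\le b_J$. Hence (R2) holds with $\gamma=\theta_J\rho_J/6$ and $A=\sigma\theta_JA_k$. The value is at least $\theta_J\rho_J/2=a16^{-J}/2$. We may take $c_1=c_0/16$. ∎

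### Proof of Theorem 2

*Step 1: parameters.* Set
$$M=\lfloor(50\epsilon)^{-2}\rfloor,\quad J=\lfloor\tfrac15\log_2(n\epsilon)\rfloor,\quad r=\lfloor n2^{-J}\rfloor,\quad T=\lfloor JM/4\rfloor,$$
$$\Lambda=\log(20J^2M^2),\qquad\kappa=(2^{J+2}\Lambda/r)^{1/2}.$$
If $C$ is large, then $J$ is large and $r\ge n^{4/5}/2$. Also $\Lambda=O(\log n)$ and $\Lambda\le n\epsilon$. Using $J2^{3J/2}\le\sqrt{n\epsilon}$ and $J^24^J\le n^{4/5}$, we obtain
$$r\ge24J2^{J/2}\sqrt{M\Lambda},\qquad J\kappa\le1. \tag{8}$$
We consider methods with fewer than $T$ queries. After adding dummy queries, we regard the output as query $T$.

*Step 2: a random instance.* For $j\le J$ and $k\le M$, draw independent uniform signs $\sigma_{jk}$ and independent symmetric Gaussian matrices $B_{jk}$ of order $r$. Normalize the matrices so that $\operatorname{tr}(B_{jk}\Delta)\sim\mathcal N(0,2\|\Delta\|_F^2/r)$ for symmetric $\Delta$.

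Let $S_j=\sum_k\sigma_{jk}B_{jk}$. Put $H_j=-S_j/(3\sqrt M)$ if this is a contraction, and $H_j=0$ otherwise. With the maps of Lemma 5, define
$$z_{jk}(X)=\langle\mathcal A_j(B_{jk}),X\rangle,\qquad f(X)=\max_{j,k}\big\{\sigma_{jk}z_{jk}(X)+(J-j)\kappa\|X\|_F\big\}.$$
The oracle returns the value and the gradient of the lexicographically first maximizing piece.

Let $\mathcal E$ be the event that, for all $j$ and $k$,
$$\|B_{jk}\|\le3,\qquad\|S_j\|\le3\sqrt M,\qquad\tau(\sigma_{jk}B_{jk}S_j)\ge1/2 .$$
Each norm condition fails with probability at most $2e^{-r/4}$ (Davidson and Szarek 2001, Theorem II.11). The variable $r^2\tau(B_{jk}^2)/2$ is chi-squared with $r(r+1)/2$ degrees of freedom, so $\Pr(\tau(B_{jk}^2)<3/4)\le e^{-\Omega(r^2)}$.

Conditionally on the signs and on $B_{jk}$ with $\|B_{jk}\|\le3$, the difference $\tau(\sigma_{jk}B_{jk}S_j)-\tau(B_{jk}^2)$ is centered Gaussian with variance at most $18M/r^2$. By (8), it is below $-1/4$ with probability at most $e^{-r^2/(576M)}\le e^{-\Lambda}$. A union bound gives $\Pr(\mathcal E^c)\le1/10$ for large $C$.

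On $\mathcal E$, the returned subgradients have norm at most $3+J\kappa\le4$. Lemma 5 and (8) also give
$$f(X^\star)\le-\frac1{6\sqrt M}+\frac{J\kappa}{\sqrt r}\le-\frac1{12\sqrt M}. \tag{9}$$

*Step 3: a simulated run.* We reveal the instance gradually. Opening phase $j$ reveals all matrices $B_{jk}$. This is done only after all signs of earlier phases have been revealed, so $\mathcal A_j$ is then known. Phase 1 is opened at the start.

At a query $X$, inspect the unrevealed signs of the current phase in decreasing order of $|z_{jk}(X)|$, breaking ties in favor of smaller $k$. Stop at the first *success*, meaning $\sigma_{jk}z_{jk}(X)\ge0$. If the phase runs out of signs, open the next one and continue with the same query. After a success in phase $j$, answer using only the pieces of phases $1,\dots,j$.

This answer is determined by the revealed data. An unrevealed piece of phase $j$ cannot exceed the successful one, and it loses any tie. Unrevealed signs therefore remain independent and uniform, and each inspection succeeds with conditional probability at least $1/2$. By the Azuma–Hoeffding inequality, the $JM$ signs run out before $T$ successes with probability at most $e^{-JM/8}\le1/20$.

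*Step 4: agreement with the true run.* Fix $t$, $j'$ and $k$. Consider the event that query $t$ is made while phase $j'$ is unopened. This event, the query $X_t$ on it, and the map $\mathcal A_{j'}$ are determined by the method's random seed and the phases before $j'$.

Conditionally on these data, $z_{j'k}(X_t)$ is centered Gaussian. By Lemma 5(c), its variance is at most $2^{J+1}\|X_t\|_F^2/r$. Thus
$$|z_{j'k}(X_t)|<\kappa\|X_t\|_F \tag{10}$$
except with probability $2e^{-\Lambda}$. There are at most $J^2M^2$ triples $(t,j',k)$, so (10) holds for all relevant triples with probability at least $9/10$.

Suppose it does, and suppose query $t$ succeeds in phase $j$. The successful piece has value at least $(J-j)\kappa\|X_t\|_F\ge0$. By (10), every piece of a later phase is strictly smaller. The simulated answer is therefore the true answer. By induction the two runs coincide, and $f(\hat X)\ge0$.

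*Step 5: conclusion.* With probability at least $3/4$, the event $\mathcal E$ and the favorable events of Steps 3 and 4 all occur. The instance $f/4$ then satisfies Assumption 1, and by (9) the error is at least $1/(48\sqrt M)>\epsilon$. Averaging over the instances in $\mathcal E$ gives one fixed instance on which the method fails with probability at least $3/4$. Since $T=\Omega(\epsilon^{-2}\log(n\epsilon))$, the theorem follows. ∎
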